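\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{\textbf{Concentration at the Fixed Point: A Short Proof for Adversarially-Robust Federated Q-Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit federated $Q$-learning with $N$ agents, an $\varepsilon$-fraction of whom may send arbitrary messages. Maity and Mitra showed that their algorithm \texttt{Robust Async-Fed-Q} attains error $\widetilde{\mc O}(1/\sqrt{NT}+\varepsilon/\sqrt T)$ from $T$ samples per agent. We give a short, self-contained proof with the same dependence on every parameter, including the logarithms. It compares each honest message with the one the agent would have sent at the optimal table $Q^*$. This removes the need to bound the iterates or to condition on the past. A counting argument replaces the robust mean estimation theorem quoted in the original analysis. The constant is universal whenever the two clipping ranks of the algorithm are in order, which the original proof also requires. When the ranks cross, the printed statement can fail; with the median used in that case, our proof covers every $\varepsilon<1/2$ at the cost of a factor $1/(1-2\varepsilon)$.
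\end{abstract}

\section{Introduction}
In federated reinforcement learning, agents that explore the same Markov decision process (MDP) pool what they learn through a server. With $N$ reliable agents, this reduces the error of $Q$-learning by a factor of $\sqrt N$~\cite{woo}. Maity and Mitra~\cite{MM} showed that the gain survives when some agents are adversarial, up to a bias that vanishes as each agent collects more data.

Their analysis shows that the server's aggregate concentrates around the Bellman update of the current iterate. That iterate is random and is influenced by the adversary, so it must first be bounded and then conditioned upon. The concentration itself comes from a theorem in robust statistics. We ask: \emph{How much of this does the rate require?}

\textbf{Our Contributions.}

$\bullet$ \textbf{A Short Proof of the Main Theorem.} We prove \cite[Theorem~1]{MM}, restated as Theorem~\ref{thm:main}, from one scalar lemma. All probability estimates concern the fixed table $Q^*$, and everything that involves the iterates or the adversary is deterministic. The whole proof is in Appendices~\ref{app:mean} and~\ref{app:main}, and it quotes only the Hoeffding and Chernoff bounds.

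$\bullet$ \textbf{The Range of Parameters.} The hypotheses printed in~\cite{MM} allow the clipping ranks to cross, a case that the original proof does not treat. Proposition~\ref{prop:range} shows that the aggregator must then be changed, and that no algorithm keeps a universal constant as $\varepsilon\to1/2$. Our proof covers this range using the median.

$\bullet$ \textbf{Extensions.} The same proof gives the partial-coverage theorem of~\cite{MM}. It also lets the agents reuse their samples, which improves the bound by a factor of $\sqrt{\log(NT)/(1-\gamma)}$.

\textbf{Related Work.} The ideas we combine are known. Evaluating the noise only at the fixed point is the approach of Wainwright~\cite{wainwright} to single-agent $Q$-learning. Controlling all small subsets of a sample by a union bound is the usual way to verify stability or resilience in robust statistics~\cite{DKK,SCV,ZJS}. The order statistics of a corrupted sample are compared with those of the clean one in~\cite{LM} and in \cite[Proposition~3.3.2]{OOR}, both for i.i.d.\ data. Trimmed means and medians were analyzed for distributed learning in~\cite{yin}. For episodic MDPs, Chen et al.~\cite{chen} use a robust estimator for which perturbing the honest data by $h$ costs at most $2h$. Our lemma is a statement of that kind with cost $h$, which is what preserves the Bellman contraction.

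\textbf{Comparison with the Original Proof.} The closest works are~\cite{MM} and its synchronous precursor~\cite{MM0}, which follows the same plan with median-of-means aggregation. From~\cite{MM} we keep the lower bound on visit counts and the final geometric recursion. Three steps are removed.
\begin{enumerate}
\item The induction bounding the messages, thresholds and iterates \cite[Lemma~6]{MM}. We need only the trivial bound on $Q^*$.
\item The conditioning on the history and on the joint vector of visit counts \cite[Lemma~1]{MM}. We apply Hoeffding's lemma to one agent at a time.
\item The guarantee for the trimmed mean \cite[Lemma~5]{MM}. It is stated there without proof, as an adaptation to non-identical distributions of the i.i.d.\ theorem of Lugosi and Mendelson~\cite{LM}. The proof in~\cite{LM} locates the thresholds among population quantiles, bounds the bias of clipping, and applies Bernstein's inequality to the clipped variables. We compare the clipped average directly with the unclipped one, so none of these steps arises.
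\end{enumerate}

\section{Background and Problem Formulation}
\textbf{MDP Model.} The MDP has finite state and action spaces $\mc S$ and $\mc A$, discount factor $\gamma\in(0,1)$, and random rewards bounded in absolute value by $\bar R$. Let $r$ and $s'$ be the reward and next state generated at $(s,a)$. The optimal state-action value function satisfies
\begin{equation}\label{eq:bellman}
Q^*(s,a)=\E\Big[r+\gamma\max_{a'}Q^*(s',a')\Big],\qquad \|Q^*\|_\infty\le B:=\frac{\bar R}{1-\gamma}.
\end{equation}

\textbf{Sampling Model.} Each agent $i\in[N]$ has a behavior policy $\mu_i$.

\begin{assumption}\label{ass:cover}
Each $\mu_i$ gives positive probability to every action in every state, and induces an irreducible, aperiodic chain on $\mc S$.
\end{assumption}

Let $\pi_i$ be the stationary law of this chain, $\lambda_i(s,a):=\pi_i(s)\mu_i(a|s)$, and $\lambda_{\min}:=\min_{i,s,a}\lambda_i(s,a)>0$. As in \cite[Theorem~1]{MM}, sampling is asynchronous and i.i.d.: agent $i$ receives $T$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\lambda_i$, independently of the other agents.

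\textbf{Adversarial Agent Model.} Fix $\varepsilon\in[0,1/2)$. An adversary replaces the messages of at most $\varepsilon N$ agents by arbitrary real numbers. We allow it to know all the data and all the server's random choices in advance, and to corrupt different agents in different epochs. The server's task is to estimate $Q^*$ in the $\ell_\infty$ norm with probability at least $1-\delta$, for a given $\delta\in(0,1)$.

\section{The \texttt{Robust Async-Fed-Q} Algorithm}\label{sec:alg}
The algorithm of~\cite{MM} starts from $Q_0=0$ and runs for $K$ epochs, each using $H=\lfloor T/K\rfloor$ new samples per agent.

$\blacksquare$ \textbf{Local Operators.} Suppose agent $i$ visits $(s,a)$ a total of $N_{i,k}(s,a)$ times in epoch $k$. For a table $Q$, let $(\mc T_{i,k}Q)(s,a)$ be the average of $r+\gamma\max_{a'}Q(s',a')$ over these visits, or $0$ if there are none. An honest agent sends $d_{i,k}=\mc T_{i,k}Q_k$. For every realization of the data,
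\begin{equation}\label{eq:contract}
\|\mc T_{i,k}Q-\mc T_{i,k}Q'\|_\infty\le\gamma\|Q-Q'\|_\infty .
\end{equation}

$\blacksquare$ \textbf{Robust Aggregation.} Set
\[
L:=\log(8T|\mc S||\mc A|/\delta)>1,\qquad q:=\lceil4\varepsilon N+12L\rceil .
\]
Independently of the data, split $[N]$ uniformly at random into sets $D_1$ and $D_2$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Given $y\in\mathbb R^N$, let $\alpha$ be the $q$-th smallest and $\beta$ the $(q+1)$-th largest entry of $(y_i)_{i\in D_1}$. Define
\begin{equation}\label{eq:W}
W(y):=\frac1{|D_2|}\sum_{i\in D_2}\phi(y_i),\qquad \phi(z):=\min\{\max\{z,\alpha\},\beta\}.
\end{equation}
This is the estimator of~\cite{LM}, called \texttt{trimSC} in~\cite{MM}, with the same parameters. We say that \emph{the ranks are in order} if $4q\le N$, which ensures $\alpha\le\beta$. For even $N$, this is exactly the inequality $r_\zeta\le u_\zeta$ used in the proof of \cite[Lemma~6]{MM}. If $4q>N$, we define $W(y)$ to be the median of $y_1,\dots,y_N$.

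$\blacksquare$ \textbf{Server Update.} With step size $\eta\in(0,1]$ and a fresh split for each $k$ and $(s,a)$, the server sets
\begin{equation}\label{eq:update}
\widetilde d_k(s,a)=W\big((d_{i,k}(s,a))_{i\in[N]}\big),\qquad Q_{k+1}=(1-\eta)Q_k+\eta\,\widetilde d_k .
\end{equation}

\section{Main Results for \texttt{Robust Async-Fed-Q}}
Write
\[
e_k:=\|Q_k-Q^*\|_\infty,\qquad \psi_N:=\sqrt{L/N}+\varepsilon\sqrt{\log(1/\varepsilon)} .
\]
Here and below, terms with a factor $\varepsilon$ are read as $0$ when $\varepsilon=0$.

\begin{theorem}[\textbf{Finite-time rates under full coverage}]\label{thm:main}
Let Assumption~\ref{ass:cover} hold. Take $K=\lceil c_1\log(NT)/(1-\gamma)\rceil$ and $\eta=\log(NT)/((1-\gamma)K)$, with a universal constant $c_1$ for which $\eta<1$. Suppose that
\[
N\ge\big\lceil2\log(16T|\mc S||\mc A|/\delta)\big\rceil,\qquad T\ge(100K/\lambda_{\min})\log(4|\mc S||\mc A|NT/\delta).
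\]
Then, for a universal constant $C$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
e_K\le\frac{e_0}{NT}+\frac{C}{1-2\varepsilon}\cdot\frac{\bar R\sqrt{\log(NT)}}{(1-\gamma)^{5/2}\sqrt{\lambda_{\min}T}}\;\psi_N .
\end{equation}
\end{theorem}

\textbf{Discussion.} The two summands of $\psi_N$ give the statistical term and the corruption term of \cite[Theorem~1]{MM}. When the ranks are in order, the algorithm is that of~\cite{MM} and $\varepsilon\le1/16$. Then $1/(1-2\varepsilon)\le8/7$, so \eqref{eq:main} is exactly their bound.

\textbf{Proof Sketch for Theorem~\ref{thm:main}.} By \eqref{eq:contract}, an honest message is the sum of $Q^*(s,a)$, a noise term that does not involve $Q_k$, and a remainder of size at most $\gamma e_k$. The following lemma says that $W$ averages the noise without amplifying the remainder.

\begin{lemma}[\textbf{Aggregation with bounded perturbations}]\label{lem:key}
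Let $N\ge2L$, and let $x_1,\dots,x_N$ be independent $\sigma$-sub-Gaussian variables, independent of the split. With probability at least $1-4e^{-L}$, the following holds simultaneously for all $c\in\mathbb R$, $h\ge0$ and $y\in\mathbb R^N$. If $|y_i-c-x_i|\le h$ for all but at most $\varepsilon N$ indices $i$, then
\[
|W(y)-c|\le h+\Delta,\qquad \Delta:=\frac{C_0\,\sigma\,\psi_N}{1-2\varepsilon},
\]
where $C_0$ is a universal constant.
\end{lemma}

Taking $h=\gamma e_k$ gives $\|\widetilde d_k-Q^*\|_\infty\le\gamma e_k+\Delta$, and the theorem follows by summing a geometric series. The lemma holds because corruption and clipping together affect only $\mc O(q)$ entries, and their total effect is bounded by a multiple of the sum of the $4q$ largest $|x_i|$.

$\blacksquare$ \textbf{Limits on the Range of Parameters.} The next result explains why we use the median when $4q>N$, and why the constant must grow as $\varepsilon\to1/2$. It is proved in Appendix~\ref{app:range} and is not needed for Theorem~\ref{thm:main}.

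\begin{proposition}\label{prop:range}
(i) If \eqref{eq:W} is used even when $4q>N$, then Theorem~\ref{thm:main} fails at $\varepsilon=0.12$ for every $C$.
(ii) No algorithm satisfies Theorem~\ref{thm:main} for all $\varepsilon<1/2$ with the factor $1/(1-2\varepsilon)$ deleted.
\end{proposition}

\section{Extension to Partial Coverage and Sample Reuse}
Under partial coverage, some $\lambda_i(s,a)$ may vanish. The server then applies $W$ only to the messages from $\mc I(s,a):=\{i:\lambda_i(s,a)>0\}$, with $|\mc I(s,a)|$ in place of $N$. At most an $\varepsilon$-fraction of each such set is corrupted. Let $\overline N:=\min_{s,a}|\mc I(s,a)|$, and let $\Lambda_{\min}$ be the smallest nonzero $\lambda_i(s,a)$.

\begin{theorem}[\textbf{Extensions}]\label{thm:ext}
(i) Under partial coverage, Theorem~\ref{thm:main} holds with $\Lambda_{\min}$ in place of $\lambda_{\min}$, with $\psi_{\overline N}$ in place of $\psi_N$, and with the lower bound on $N$ imposed on $\overline N$.

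(ii) In the setting of Theorem~\ref{thm:main}, suppose each agent first collects all $T$ samples and uses all of them in every epoch. Then, with probability at least $1-\delta$,
\[
e_K\le\frac{e_0}{NT}+\frac{C}{1-2\varepsilon}\cdot\frac{\bar R\,\psi_N}{(1-\gamma)^{2}\sqrt{\lambda_{\min}T}} .
\]
\end{theorem}

\textbf{Discussion.} When the ranks are in order, part~(i) is \cite[Theorem~3]{MM}. Part~(ii) is possible because our proof never uses independence between epochs.

\section{Conclusion}
The rate of \texttt{Robust Async-Fed-Q} follows from the contraction of the empirical Bellman operators and one counting estimate at $Q^*$. We have not revisited the lower bound of~\cite{MM} or its reduction from Markovian to i.i.d.\ sampling, and we make no claim that the dependence on $1-\gamma$ is optimal.

\appendix
\section{Standard Results}
A variable $x$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{\theta x}\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\mathbb R$. It then satisfies $\P(x>t)\le e^{-t^2/(2\sigma^2)}$ for $t\ge0$. A signed sum of $p$ independent such variables is $\sigma\sqrt p$-sub-Gaussian. We also use three textbook facts.
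\begin{itemize}
\item[(F1)] If $|Y|\le B$, then $Y-\E Y$ is $B$-sub-Gaussian~\cite{hoeffding}.
\item[(F2)] If $X$ counts the marked items in $p$ draws without replacement, then $\P(X\le\E X-t)\le e^{-2t^2/p}$ for $t\ge0$ \cite[Section~6]{hoeffding}.
\item[(F3)] If $X$ is binomial, then $\P(X\le\E X/2)\le e^{-\E X/8}$ \cite[Theorem~4.5]{MU}.
\end{itemize}

\section{Proof of Lemma~\ref{lem:key}: Robust Mean Estimation}\label{app:mean}
Let $m:=\min\{4q,N\}$, let $S$ be the sum of the $m$ largest values of $|x_i|$, and let $\bar x$ be the average of $x_i$ over $D_2$. Note that $m\ge L$, $\varepsilon N\le q/4$ and $|D_2|\ge N/3$.

$\blacksquare$ \textbf{The good event.} Consider three conditions, none of which involves $c$, $h$ or $y$.
\begin{itemize}
\item[(a)] $|\bar x|\le\sigma\sqrt{6L/N}$.
\item[(b)] $S\le\sigma m\sqrt{2\log(2e^2N/m)}$.
\item[(c)] If $4q\le N$, let $J_-$ and $J_+$ index the $4q$ smallest and the $4q$ largest $x_i$, with ties broken by index. Each of these sets has more than $5q/4$ members in $D_1$.
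\end{itemize}
Given the split, the sub-Gaussian tail bound shows that (a) fails with probability at most $2e^{-L}$. For (b), $S$ is the largest of $2^m\binom Nm\le(2eN/m)^m$ signed sums of $m$ of the $x_i$. Each exceeds the stated bound with probability at most $(2e^2N/m)^{-m}$, so (b) fails with probability at most $e^{-m}\le e^{-L}$. Given $x$, each count in (c) is hypergeometric with $4q$ draws and mean at least $2q$. By (F2) with $t=3q/4$, (c) fails with probability at most $2e^{-9q/32}\le2e^{-3L}\le e^{-L}$. All three conditions therefore hold with probability at least $1-4e^{-L}$, and we assume them from now on.

$\blacksquare$ \textbf{A deterministic bound.} We claim that
\begin{equation}\label{eq:det}
|W(y)-c|\le h+|\bar x|+\frac{15\,S}{(1-2\varepsilon)N}.
\end{equation}
Adding a constant to all entries of $y$ adds that constant to $W(y)$. For the upper bound on $W(y)$, we may thus subtract $c+h$ from every entry. Then $y_i\le x_i$ for all but at most $\varepsilon N$ indices, and we must bound $W(y)$ by the last two terms of \eqref{eq:det}. Call $i$ \emph{good} if $y_i\le x_i$. For $0<p\le m$, summing over $\lceil p\rceil$ good indices shows that
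\begin{equation}\label{eq:count}
\text{if $y_i\ge t$ for at least $p$ good indices, then } t\le S/p .
\end{equation}

$\bullet$ \textbf{Case 1 ($4q\le N$).} At least $q$ entries of $y$ are $\ge\beta$, and at least $3q/4$ of them are good. Hence $\beta\le4S/(3q)$ by \eqref{eq:count}.

By (c), $J_-\cap D_1$ contains at least $q+1$ good indices, so $\alpha\le\max_{j\in J_-}x_j$. Every good $i\notin J_-$ therefore satisfies
\[
\phi(y_i)\le\max\{y_i,\alpha\}\le x_i .
\]
The other indices of $D_2$ lie in $J_-$ or are not good. By (c), there are at most $(4q-5q/4)+q/4=3q\le m$ of them. Each satisfies $\phi(y_i)-x_i\le\beta+|x_i|\le4S/(3q)+|x_i|$. Consequently,
\[
W(y)-\bar x=\frac1{|D_2|}\sum_{i\in D_2}\big(\phi(y_i)-x_i\big)\le\frac{4S+S}{|D_2|}\le\frac{15S}N .
\]

$\bullet$ \textbf{Case 2 ($4q>N$).} Here $m=N$, and at least $(1/2-\varepsilon)N$ good entries are at least the median. By \eqref{eq:count}, $W(y)\le2S/((1-2\varepsilon)N)$.

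The lower bound on $W(y)$ follows by reversing all signs and using $J_+$. This exchanges the ranks $q$ and $q+1$, and the counts in Case~1 are valid for either rank. This proves \eqref{eq:det}.

$\blacksquare$ \textbf{Evaluating the bound.} Since $\max\{\varepsilon,L/N\}\le m/N\le16\varepsilon+52L/N$, condition (b) gives
\[
\frac SN\le\sigma\sqrt2\left(16\,\varepsilon\sqrt{\log\frac{2e^2}{\varepsilon}}+52\,\frac LN\sqrt{\log\frac{2e^2N}L}\right)\le128\,\sigma\psi_N .
\]
Here we used $\log(2e^2/\varepsilon)\le5\log(1/\varepsilon)$ for $\varepsilon\le1/2$, and $\log(2e^2u)\le3u$ for $u\ge1$. Substituting this and (a) into \eqref{eq:det} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}: Full Coverage Setting}\label{app:main}
$\blacksquare$ \textbf{The noise at $Q^*$.} Put $n:=\lambda_{\min}H/2$ and $\sigma:=B/\sqrt n$. For a fixed epoch $k$ and pair $(s,a)$, define from the uncorrupted data
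\[
x_i:=\big(\mc T_{i,k}Q^*-Q^*\big)(s,a)\cdot\mathbf 1\{N_{i,k}(s,a)\ge n\},\qquad i\in[N].
\]
These variables are independent, since $x_i$ depends only on agent $i$'s samples. Condition on the state-action pairs that agent $i$ sampled. By \eqref{eq:bellman}, $x_i$ is then either $0$ or a centered average of at least $n$ independent variables bounded by $\bar R+\gamma B=B$. By (F1), it is $\sigma$-sub-Gaussian conditionally, and hence unconditionally.

So the event of Lemma~\ref{lem:key} holds for all $(k,s,a)$, except with probability at most $4K|\mc S||\mc A|e^{-L}\le\delta/2$. Since $H\ge T/(2K)$, (F3) and the hypothesis on $T$ show that all counts $N_{i,k}(s,a)$ are at least $n$, except with probability at most $NK|\mc S||\mc A|e^{-\lambda_{\min}H/8}\le\delta/2$. Assume that both events hold.

$\blacksquare$ \textbf{The recursion.} By \eqref{eq:contract}, every honest message satisfies
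\[
\big|d_{i,k}(s,a)-Q^*(s,a)-x_i\big|=\big|(\mc T_{i,k}Q_k-\mc T_{i,k}Q^*)(s,a)\big|\le\gamma e_k .
\]
Lemma~\ref{lem:key} is uniform in $h$ and $y$, so it applies to the received messages with $c=Q^*(s,a)$ and $h=\gamma e_k$. It gives $\|\widetilde d_k-Q^*\|_\infty\le\gamma e_k+\Delta$. By \eqref{eq:update}, $e_{k+1}\le(1-\eta(1-\gamma))e_k+\eta\Delta$, and therefore
\begin{equation}\label{eq:final}
e_K\le e^{-\eta(1-\gamma)K}e_0+\frac{\Delta}{1-\gamma}
=\frac{e_0}{NT}+\frac{\sqrt2\,C_0}{1-2\varepsilon}\cdot\frac{\bar R\,\psi_N}{(1-\gamma)^2\sqrt{\lambda_{\min}H}} .
\end{equation}
Substituting $H\ge T/(2K)$ and $K\le(c_1+1)\log(NT)/(1-\gamma)$ yields \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:ext}: Extensions}
For (i), repeat Appendix~\ref{app:main} with $n=\Lambda_{\min}H/2$ and with $i$ ranging over $\mc I(s,a)$. Lemma~\ref{lem:key} applies because $|\mc I(s,a)|\ge\overline N\ge2L$, and its bound satisfies $\psi_{|\mc I(s,a)|}\le\psi_{\overline N}$.

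For (ii), observe that Appendix~\ref{app:main} combines the epochs only through a union bound. It remains valid when all epochs use the same samples, so \eqref{eq:final} holds with $H=T$. \qed

\section{Proof of Proposition~\ref{prop:range}: Range of Parameters}\label{app:range}
Both examples have one state, one action, $\gamma=1/2$ and $\bar R=\lambda_{\min}=1$.

$\blacksquare$ \textbf{Part (i).} Take zero rewards, $\delta=1/4$, and $T=N$ a large multiple of $50$. The hypotheses of Theorem~\ref{thm:main} hold, and $0.48N\le q\le0.48N+\mc O(\log N)$. Counted from below, $\beta$ has rank $N/2-q\in[1,0.02N]$ in $D_1$. Thus $\beta\le\alpha$, and \eqref{eq:W} returns $\beta$.

Let a fixed set of $0.12N$ agents behave honestly until the last epoch and then send $-M<0$. By symmetry, with probability at least $1/2$, at least $0.06N$ of them lie in $D_1$. In that case $\beta=-M$ and $e_K=\eta M$, which is arbitrarily large.

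$\blacksquare$ \textbf{Part (ii).} We use a standard two-point argument, as in \cite[Theorem~2]{MM}. For a large integer $j$, take $\delta=e^{-j}$, $T=j^2$, $N=4j+1$ and $\varepsilon=2j/N$. The hypotheses hold, and the proposed bound is $\mc O(\sqrt{\log j}/j)$.

Let $P_\pm$ be the reward laws on $\{-1,1\}$ with means $\pm u$, where $u=1/(4\sqrt j)$, so that $Q^*=\pm2u$. In both instances, let $2j$ agents run the protocol on samples from $P_+$, and another $2j$ on samples from $P_-$. The group using the wrong law is the corrupted one, and the last agent is honest. The joint laws $\P_\pm$ of all these samples differ only at the last agent, so
\[
\mathrm{KL}(\P_+\|\P_-)=Tu\log\frac{1+u}{1-u}\le4Tu^2=\frac j4 .
\]
The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $\P_+(A)+\P_-(A^c)\ge\frac12e^{-\mathrm{KL}(\P_+\|\P_-)}$ for every event $A$. Let $A$ be the event that the output is at most $0$. In one of the two instances, the error is then at least $2u=1/(2\sqrt j)$ with probability at least $e^{-j/4}/4>\delta$. For large $j$, this contradicts the proposed bound. \qed

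\end{document}
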